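# Information-Based Simplification of Risk-Averse POMDPs with Sharp CVaR Bounds in the Le Cam Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that evaluates risky plans in a partially observable Markov decision process (POMDP) often replaces its observation model by a cheaper one. Existing guarantees for the Conditional Value-at-Risk (CVaR) value function measure this replacement by the total variation distance between the likelihoods, which can be maximal even when almost no information is lost. We ask whether it suffices that each model can approximately simulate the other, that is, that their Le Cam distance is small. For expected costs the answer is classical. The CVaR value function, however, is built from the agent's beliefs and is not even monotone in information.

We determine the worst-case error. Consider $n$ states, horizon $T$, stage costs in $[0,1]$, risk level $\alpha\le 1/2$, accumulated Le Cam discrepancy $\epsilon$, and a policy that can produce $N$ action sequences. With $u=\epsilon/\alpha$, the error has order
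$$T\min\{1,\ Nu\sqrt{\ln n},\ \sqrt{Nu},\ \sqrt{u\ln n}\}.$$
Our upper and lower bounds agree up to absolute constants if $N\le\ln n$ or $n\ge T/\alpha$, and up to a logarithmic factor otherwise. In particular, open-loop values are Lipschitz in the Le Cam distance, with a constant that must grow like $\sqrt{\ln n}$. As an application, quantizing a Gaussian-mixture sensor causes an error of second order in the mesh.

## 1 Introduction

Autonomous agents in safety-critical settings must account for rare, costly outcomes while seeing their surroundings only through noisy sensors. A risk-averse POMDP models this by applying a risk measure to the return. Evaluating such an objective requires many simulated belief trajectories, and the observation model often dominates their cost.

Pariente and Indelman (2026a) accelerate this evaluation with a simplified observation model. Their value function is the CVaR of the sum of belief-dependent costs. Their bounds depend on the accumulated total variation (TV) distance between the original and simplified likelihoods, and are used to separate safe from dangerous action sequences.

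TV distance is sensitive to how observations are written down. Relabeling a sensor's outputs, or rounding them to ten decimal places, can make it maximal. The distance of Le Cam (1964) removes this dependence by allowing each sensor to be post-processed before it is compared with the other. This suggests our question: **if a simplification loses little information, how much can it change the CVaR value function?**

Le Cam's argument transfers the joint law of states and actions from one model to the other. It does not transfer the beliefs, and here the return is a function of the beliefs. The answer turns out to involve two quantities that play no role for expected costs: the size of the state space and the amount of feedback in the policy. Our contributions are:

- An approximate Jensen inequality for belief-dependent returns, whose error is a product of two small terms (Theorem 5.3).
- Value function bounds in the Le Cam distance for open-loop and closed-loop policies (Theorems 6.1 and 6.2).
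- A construction attaining the order stated in the abstract (Theorem 7.1), and a proof that optimal values have no dimension-free modulus of continuity (Theorem 7.2).
- A finite-sample guarantee for quantized sensors, with second-order bias (Corollary 8.1).

Sections 2–4 give the background and the problem. Sections 5 and 6 contain the upper bounds, Section 7 the lower bounds, and Section 8 the application. Sections 9 and 10 discuss scope and conclusions. All proofs are in the appendices.

## 2 Related Work

Lev-Yehudi et al. (2024) bound the effect of a simplified observation model on expected returns by a state-dependent TV distance. Pariente and Indelman (2024, 2026a) develop TV-based bounds for static CVaR and are the closest work to ours. Their other papers (2026b, 2026c) treat iterated and per-step CVaR, which are different objectives.

For expected costs, Demirci et al. (2025) control filter kernels and values by the TV distance between observation channels, and Kraske et al. (2026) compute tolerable observation perturbations. The quantization bounds of Demirci et al. and of Kara et al. (2024) are linear in the mesh, under weaker smoothness assumptions than ours.

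Comparison of sensors by simulation is due to Blackwell (1953) and Le Cam (1964). The resulting distance controls Bayes risks, which are expectations of concave functions of the posterior (see Gensbittel et al., 2019). Le Cam (1974) studies its relation to closeness of conditional distributions. The functionals in this paper are neither convex nor concave in the posterior. We are not aware of earlier Le Cam bounds for them.

Our lower bounds combine two familiar devices. One is the one-time pad. The other is a message of random length whose law barely changes under a shift, as in the electronic mail game of Rubinstein (1989) and the embezzling states of van Dam and Hayden (2003).

## 3 Preliminaries

### 3.1 Partially Observable Markov Decision Process

The state space $X$ and the observation spaces are standard Borel, and the action set $A$ is finite. The first state $x_1$ has a given law. At time $t=1,\dots,T$, the agent observes $z_t\sim p_t(\cdot\mid x_t)$ and chooses $a_t$, and the state moves to $x_{t+1}\sim P_t(\cdot\mid x_t,a_t)$. The belief $b_t$ is the Bayes posterior of $x_t$ given $(z_{1:t},a_{1:t-1})$.

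We write $b(f)=\int f\,db$ and $\mathrm{TV}(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$. For stage costs $c_t(x,a)\in[0,1]$, the return and the value function are
$$R\triangleq\sum_{t=1}^T r_t,\qquad r_t\triangleq b_t\big(c_t(\cdot,a_t)\big),\qquad V_M^\pi\triangleq\mathrm{CVaR}_\alpha(R).$$
This is the objective of Pariente and Indelman (2026a) with normalized costs. Up to an additive constant, their action-value function is obtained by absorbing the first action into the law of $x_1$.

### 3.2 Conditional Value-at-Risk

Let $\alpha\in(0,1)$ and $f_w(r)=(r-w)^+$. For a random variable $R\in[0,T]$,
$$\mathrm{CVaR}_\alpha(R)=\min_{w\in[0,T]}\Big\{w+\frac1\alpha\mathbb E f_w(R)\Big\}=\max_{\phi}\frac1\alpha\mathbb E[\phi R],\tag{1}$$
where $\phi$ ranges over random variables in $[0,1]$ with mean $\alpha$. Any $w$ with $P(R>w)\le\alpha\le P(R\ge w)$ attains the minimum (Rockafellar and Uryasev, 2002; Föllmer and Schied, 2016). Consequently,
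$$|\mathrm{CVaR}_\alpha(R)-\mathrm{CVaR}_\alpha(R')|\le\frac1\alpha\sup_{w\in[0,T]}|\mathbb Ef_w(R)-\mathbb Ef_w(R')|,\tag{2}$$
$$|\mathrm{CVaR}_\alpha(R)-\mathrm{CVaR}_\alpha(R')|\le\frac1\alpha\sup_\phi|\mathbb E[\phi(R-R')]|\le\min\Big\{\frac{\|R-R'\|_1}{\alpha},\frac{\|R-R'\|_2}{\sqrt\alpha}\Big\}.\tag{3}$$

## 4 Problem Formulation

The simplified POMDP $M_s$ replaces $p_t$ by an observation model $q_t$, possibly on another space. It computes its return $R_s$ with its own Bayes filter. Let $K_t$ be a Markov kernel from original to simplified observations, and let $L_t$ be a kernel in the opposite direction. Define
$$\Delta_t(x)\triangleq\mathrm{TV}\big(p_tK_t(\cdot\mid x),q_t(\cdot\mid x)\big)+\mathrm{TV}\big(q_tL_t(\cdot\mid x),p_t(\cdot\mid x)\big).$$
We say that the simplification has **discrepancy at most** $\epsilon>0$ if
$$\sum_{t=1}^T\sup_x\Delta_t(x)\le\epsilon,\tag{4}$$
and we put $u\triangleq\epsilon/\alpha$. With identity kernels, $\Delta_t(x)=\int|p_t-q_t|$ is the quantity $\Delta^s(x)$ of Pariente and Indelman (2026a). The infimum of $\sup_x\Delta_t(x)$ over kernels is the Le Cam distance, up to a factor of two.

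A policy for $M_s$ chooses $a_t=\pi_t(y_{1:t})$ from the simplified observations. This includes every function of the simplified belief. It is deployed in $M$ by drawing $y_t\sim K_t(\cdot\mid z_t)$, and $V_M^\pi$ denotes its value under the original beliefs. The **width** $N$ of $\pi$ is the number of action sequences it can produce. An open-loop plan has width one and runs unchanged in both models. Our goal is to bound $|V_M^\pi-V_{M_s}^\pi|$.

We will also use the intermediate observer who sees only $y_{1:t}$ during deployment. We denote this observer's belief, stage cost and return by $\bar b_t$, $\bar r_t$ and $\bar R$. They are those of the POMDP with observation model $p_tK_t$.

Two examples explain why a new argument is needed. In both, the state is a fixed fair bit $x\in\{0,1\}$.

*The value is not monotone in information.* Let $T=2$, $c_1=1-x$ and $c_2=x$. Suppose $M$ reveals $x$ at time 1 and $M_s$ reveals it at time 2. Then $R=1$ and $R_s=\frac12+x$, so the less informative model has the larger CVaR. With $c_2=0$ it has the smaller one.

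*The return distribution functions need not be close.* Let $T=1$ and $c_1=x$. Suppose $q_1$ is a fair coin and $p_1$ reports $x$ correctly with probability $\frac12+\delta$. Then $R_s=\frac12$ and $R=\frac12\pm\delta$, so the distribution functions differ by $\frac12$ for every $\delta>0$. The uniform bound on this difference in Pariente and Indelman (2026a, Theorem 6.3) is proved with a belief update common to both models. It therefore does not apply here, and we do not use it.

## 5 Posterior and Return Bounds

This section collects three tools. The first two use standard techniques: stability of conditional expectations (cf. Rogge, 1974) and proper scoring rules (Gneiting and Raftery, 2007).

**Lemma 5.1.** Let $\xi,\xi'\in[0,1]$, let $Y,Y'$ take values in a common space, and let $E=\{(\xi,Y)\ne(\xi',Y')\}$. Then
$$\mathbb E\Big[\big|\mathbb E[\xi\mid Y]-\mathbb E[\xi'\mid Y']\big|\,1_{E^c}\Big]\le2P(E).$$

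*Proof.* See Appendix A.1.

**Lemma 5.2.** Let $x\to z\to y$ be a Markov chain, and let $b_z$ and $\bar b_y$ be the conditional laws of $x$. Suppose that a kernel applied to $y$ produces $\tilde z$ with $\mathrm{TV}(\mathrm{Law}(x,\tilde z),\mathrm{Law}(x,z))\le\delta$.

1. For every measurable $c:X\to[0,1]$, we have $\mathbb E(b_z(c)-\bar b_y(c))^2\le\delta$.
2. Suppose $b_z,\bar b_y$ have densities $g_z,\bar g_y$ with respect to a probability measure $\nu$, and that either $g_z\le n$ or $\mathbb Eg_z(x)\le n\delta$. Then, for $\gamma\in(0,1]$,
$$\mathbb E\,\mathrm{TV}(b_z,\bar b_y)^2\le\delta\ln(2+2n),\qquad\mathbb E\int\big(\sqrt{g_z+\gamma}-\sqrt{\bar g_y+\gamma}\big)^2d\nu\le\delta\ln(2+2n/\gamma).$$

*Proof.* See Appendix A.2.

Lemma 5.2 allows the beliefs to move by about $\sqrt\epsilon$. The next theorem shows that a convex function of the return can decrease only to second order in this movement.

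**Theorem 5.3 (Approximate Jensen inequality).** Fix an open-loop plan. For every $w$ and every function $W=W(y_{1:T})\in[0,1]$,
$$\mathbb E\big[W\,(f_w(R)-f_w(\bar R))\big]\ge-\sum_{t=1}^T\mathbb E\big[\mathrm{TV}(b_t,\bar b_t)\,|r_t-\bar r_t|\big].$$

*Proof.* See Appendix A.3.

The factor $|r_t-\bar r_t|$ involves one linear functional of the belief and has a dimension-free bound. The factor $\mathrm{TV}(b_t,\bar b_t)$ involves the whole belief and is the source of $\sqrt{\ln n}$.

## 6 Value Function Bounds

The Lipschitz bounds use $\kappa\triangleq\ln(2+2n)$, where $n$ is given by either of two conditions.

- **(F)** The state space has at most $n$ elements.
- **(D)** For a probability measure $Q_0$, the law of $x_1$ and all transition laws are at most $DQ_0$. For each $t$, each of the families $\{p_t(\cdot\mid x)\}_x$ and $\{q_t(\cdot\mid x)\}_x$ is bounded above by a measure of mass at most $\Gamma$. In this case $n\triangleq D\Gamma/\epsilon$.

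Condition (D) admits continuous states, for example a bounded region with bounded transition densities and Gaussian position measurements.

### 6.1 Bounds for Open-Loop Policies

**Theorem 6.1.** Assume (F) or (D). For an open-loop plan $\pi$ with $\sum_t\mathbb E\Delta_t(x_t)\le\epsilon$,
$$|V_M^\pi-V_{M_s}^\pi|\le(3+\sqrt\kappa)\,T\,\frac\epsilon\alpha.$$

*Proof.* See Appendix B.1.

The hypothesis is weaker than (4), because it averages the discrepancy along state rollouts of the plan.

### 6.2 Bounds for Closed-Loop Policies

**Theorem 6.2.** Assume (4), and let $\pi$ have width at most $N$. Then $|V_M^\pi-V_{M_s}^\pi|$ is at most each of the following:

1. $2(3+\sqrt\kappa)\,TNu$, under (F) or (D);
2. $4T\sqrt{Nu}$, on any state space;
3. $6T\sqrt{u\ln(2+2nT/\alpha)}$, under (F).

*Proof.* See Appendix B.2.

**Corollary 6.3.** Let $V_M^*$ and $V_{M_s}^*$ be the infima of the values over each model's deterministic history-dependent policies. The bounds of Theorem 6.2 hold for $|V_M^*-V_{M_s}^*|$ with $N=|A|^T$.

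*Proof.* See Appendix B.3.

For comparison, a direct coupling bounds the error by $T\epsilon$ for the expected return, and by $Tu$ for the CVaR of the realized cost $\sum_tc_t(x_t,a_t)$. Neither bound involves $n$ or $N$. The next section shows that both parameters are needed for the belief-dependent return.

## 7 Tightness of the Bounds

Let $\mathcal E$ be the supremum of $|V_M^\pi-V_{M_s}^\pi|$ over all instances with horizon $T$, at most $n$ states, width at most $N$ and discrepancy at most $\epsilon$.

**Theorem 7.1.** Let $n\ge4$, $N\ge1$, $T\ge2$, $\alpha\in(0,\frac12]$ and $\epsilon>0$. Define
$$\omega(\ell)\triangleq\min\big\{1,\ Nu\sqrt{\ln n},\ \sqrt{Nu},\ \sqrt{\ell u}\big\}.$$
Then
$$\frac{T}{3000}\,\omega(\ln n)\ \le\ \mathcal E\ \le\ 8T\,\omega\big(\ln(nT/\alpha)\big).$$
The lower bound holds for instances in which the simplification deletes at most one bit of one observation, and $M_s$ underestimates the risk.

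*Proof.* See Appendix C.1.

The two sides agree up to an absolute constant if $N\le\ln n$, which includes all open-loop plans, or if $n\ge T/\alpha$. The main regimes are as follows.

| Regime | Order of $\mathcal E/T$ |
|---|---|
| Open-loop, $u\le1/\ln n$ | $u\sqrt{\ln n}$ |
| Open-loop, $n$ unrestricted | $\min\{1,\sqrt u\}$ |
| Width $N$, $u\to0$ | $Nu\sqrt{\ln n}$ |
| Width unrestricted, $n\ge T/\alpha$ | $\min\{1,\sqrt{u\ln n}\}$ |

In the construction, the sensor sends encrypted evidence about the state, interleaved with the keys, and the transmission is cut at a uniformly random position. One additional bit is nearly worthless in any single decision problem, since it only shifts the cut. Once a later observation reveals the missing key, however, that bit moves the belief, and CVaR registers the movement.

The square-root behavior persists when the agent optimizes in each model.

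**Theorem 7.2.** Let $T=2$, $\alpha=\frac12$, $d\ge1$, and let $m\ge2$ be even. There is an instance with $2^d+4$ states and discrepancy at most $\epsilon=2/(dm^2)$ such that
$$V_M^*-V_{M_s}^*\ge\frac1{8m}=\frac18\sqrt{\frac{\epsilon d}2}.$$

*Proof.* See Appendix C.2.

Taking $m=2$ and $d\to\infty$ leaves a gap of $1/16$ while the Le Cam distance tends to zero.

## 8 Online Bound Estimation for Quantized Observations

We apply Theorem 6.1 to a sensor that is rounded to a grid. The original and simplified likelihoods are mutually singular, so their TV distance gives no information.

**Corollary 8.1.** Assume (F). Let each $p_t(\cdot\mid x)$ be a mixture of Gaussians on $\mathbb R^r$ with covariances at least $\sigma^2I$, and let $q_t$ round the observation to $h\mathbb Z^r$. For an open-loop plan $\pi$, let $\hat V$ be the empirical CVaR of $N_b$ independent samples of $R_s$. With probability at least $1-\delta$,
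$$|V_M^\pi-\hat V|\le\frac T\alpha\left((3+\sqrt\kappa)\frac{Trh^2}{12\sigma^2}+\sqrt{\frac{\ln(2/\delta)}{2N_b}}\right).$$

*Proof.* See Appendix D.

The interval requires no evaluation of the original likelihood and does not depend on the number of mixture components. After a union bound over candidate plans, any plan whose interval lies above another's can be eliminated.

## 9 Limitations

When both $N>\ln n$ and $n<T/\alpha$, Theorem 7.1 leaves a gap of order at most $\sqrt{\ln(nT/\alpha)/\ln n}$. We do not determine the full dependence on width for optimal values.

The bounds concern exact Bayes filters, so a particle approximation adds a separate error. The kernels $K_t,L_t$ must be supplied or their discrepancy bounded, as in Section 8. The lower bounds use time-dependent models and describe the worst case. We report no experiments.

## 10 Conclusions

A simplification that loses little information does preserve the CVaR value function, but less well than it preserves expected costs. The Lipschitz constant gains a factor of order $\sqrt{\ln n}$ for open-loop plans and $N\sqrt{\ln n}$ for policies of width $N$. With no restriction on the state space, the best exponent is $1/2$. With no restriction on either the state space or the width, uniform continuity fails.

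## References

- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.
- van Dam, W., and Hayden, P. (2003). Universal entanglement transformations without communication. *Phys. Rev. A* 67.
- Demirci, Y. E., Kara, A. D., and Yüksel, S. (2025). Sensitivity to information channel and model perturbations in partially observable stochastic control. arXiv:2508.10658.
- Föllmer, H., and Schied, A. (2016). *Stochastic Finance*, 4th ed. De Gruyter.
- Gensbittel, F., Pęski, M., and Renault, J. (2019). Value-based distance between the information structures. arXiv:1908.01008.
- Gneiting, T., and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *JASA* 102.
- Hartman, P. (1959). On functions representable as a difference of convex functions. *Pacific J. Math.* 9.
- Kara, A. D., Bayraktar, E., and Yüksel, S. (2024). Near optimal approximations and finite memory policies for POMDPs with continuous spaces. arXiv:2410.02895.
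- Kraske, B., Ho, Q. H., Rossi, F., Lahijanian, M., and Sunberg, Z. (2026). Robustness analysis of POMDP policies to observation perturbations. arXiv:2604.21256.
- Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.
- Le Cam, L. (1974). On the information contained in additional observations. *Ann. Statist.* 2.
- Lev-Yehudi, I., Barenboim, M., and Indelman, V. (2024). Simplifying complex observation models in continuous POMDP planning with probabilistic guarantees and practice. *AAAI*.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Pariente, Y., and Indelman, V. (2024). Simplification of risk averse POMDPs with performance guarantees. arXiv:2406.03000.
- Pariente, Y., and Indelman, V. (2026a). Accelerated online risk-averse policy evaluation in POMDPs with theoretical guarantees and novel CVaR bounds. arXiv:2602.23073.
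- Pariente, Y., and Indelman, V. (2026b). Online risk-averse planning in POMDPs using iterated CVaR value function. arXiv:2601.20554.
- Pariente, Y., and Indelman, V. (2026c). Risk-averse online POMDP planning via CVaR of the immediate cost with performance guarantees. arXiv:2609.35874.
- Rockafellar, R. T., and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *J. Banking & Finance* 26.
- Rogge, L. (1974). Uniform inequalities for conditional expectations. *Ann. Probab.* 2.
- Rubinstein, A. (1989). The electronic mail game. *Amer. Econ. Rev.* 79.

## Appendix A: Posterior and Return Bound Proofs

### A.1 Proof of Lemma 5.1

Write the two conditional expectations as $r(Y)$ and $r'(Y')$, and let $s=\operatorname{sign}(r-r')$. The variable
$$G=s(Y)\big(r(Y)-\xi\big)-s(Y')\big(r'(Y')-\xi'\big)$$
has mean zero and satisfies $|G|\le2$. On $E^c$ it equals $|r(Y)-r'(Y')|$. Hence $\mathbb E[G1_{E^c}]=-\mathbb E[G1_E]\le2P(E)$. ∎

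### A.2 Proof of Lemma 5.2

**Part 1.** Given $(y,\tilde z)$, the law of $x$ is $\bar b_y$. Since the squared loss lies in $[0,1]$,
$$\mathbb E(c(x)-\bar b_y(c))^2\le\mathbb E(c(x)-b_{\tilde z}(c))^2\le\mathbb E(c(x)-b_z(c))^2+\delta.$$
Given $(z,y)$, the law of $x$ is $b_z$. By orthogonality, the first and last expectations therefore differ by $\mathbb E(b_z(c)-\bar b_y(c))^2$.

**Part 2.** For probability densities $f,f'$, define
$$S(x,f)=\ln\Big(1+\frac{f(x)}\gamma\Big)+\gamma\int\ln\Big(1+\frac f\gamma\Big)d\nu,\qquad\mathcal D_\gamma(f,f')=\int(f+\gamma)\ln\frac{f+\gamma}{f'+\gamma}\,d\nu.$$
Then $S\ge0$ and $\int[S(\cdot,f)-S(\cdot,f')]f\,d\nu=\mathcal D_\gamma(f,f')$. The last quantity is $1+\gamma$ times a Kullback–Leibler divergence, so it is nonnegative. Thus the true conditional density maximizes the expected score, and
$$\mathbb E\mathcal D_\gamma(g_z,\bar g_y)=\mathbb ES(x,g_z)-\mathbb ES(x,\bar g_y)\le\mathbb ES(x,g_z)-\mathbb ES(x,g_{\tilde z}).$$

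Take a maximal coupling of $(x,z)$ and $(x,\tilde z)$, with disagreement event $E$. Then $P(E)\le\delta$, and the right side is at most $\mathbb E[S(x,g_z)1_E]$.

Either hypothesis gives $\mathbb E[g_z(x)1_E]\le n\delta$. By Jensen's inequality and the monotonicity of $s\mapsto s\ln(1+a/s)$, the first term of $S$ contributes at most
$$P(E)\ln\Big(1+\frac{n\delta}{\gamma P(E)}\Big)\le\delta\ln(1+n/\gamma).$$
The second term of $S$ is at most $\gamma\ln(1+1/\gamma)\le\ln2$. Hence $\mathbb E\mathcal D_\gamma(g_z,\bar g_y)\le\delta\ln(2+2n/\gamma)$.

Pinsker's inequality for $(g_z+1)/2$ and $(\bar g_y+1)/2$ gives $\mathcal D_1(g_z,\bar g_y)\ge\mathrm{TV}(b_z,\bar b_y)^2$. The inequality $\ln s\ge2(1-s^{-1/2})$ gives $\mathcal D_\gamma(f,f')\ge\int(\sqrt{f+\gamma}-\sqrt{f'+\gamma})^2d\nu$. ∎

### A.3 Proof of Theorem 5.3

Let $\phi=W1\{\bar R>w\}$, a function of $y_{1:T}$ with values in $[0,1]$. By convexity,
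$$W\,(f_w(R)-f_w(\bar R))\ge\phi\sum_t(r_t-\bar r_t).$$
Given $x_t$, the future $y_{t+1:T}$ is independent of $(z_{1:t},y_{1:t})$. Therefore
$$\mathbb E[\phi\mid x_t,z_{1:t},y_{1:t}]=\psi_t(x_t)$$
for a function $\psi_t:X\to[0,1]$ that depends only on $y_{1:t}$. It follows that $\mathbb E[\phi\mid z_{1:t},y_{1:t}]=b_t(\psi_t)$.

The variable $\bar b_t(\psi_t)$ is a function of $y_{1:t}$, and $\mathbb E[r_t-\bar r_t\mid y_{1:t}]=0$. Hence
$$\mathbb E[\phi(r_t-\bar r_t)]=\mathbb E\big[(b_t(\psi_t)-\bar b_t(\psi_t))(r_t-\bar r_t)\big]\ge-\mathbb E\big[\mathrm{TV}(b_t,\bar b_t)\,|r_t-\bar r_t|\big].$$
Summing over $t$ completes the proof. ∎

## Appendix B: Value Function Bound Proofs

Throughout, $f=f_w$ with $w\in[0,T]$.

### B.1 Proof of Theorem 6.1

Let $\epsilon_K$ and $\epsilon_L$ be the contributions of the two terms of $\Delta_t$ to $\sum_t\mathbb E\Delta_t(x_t)$, so that $\epsilon_K+\epsilon_L\le\epsilon$. The state path has the same law under every sensor, and the observations are independent given this path.

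**From $q$ to $pK$.** Given the path, couple $y_t\sim p_tK_t$ and $y'_t\sim q_t$ maximally for each $t$. Then $P(y\ne y')\le\epsilon_K$. For any function $W\in[0,1]$,
$$\big|\mathbb E[W(y)f(\bar R)]-\mathbb E[W(y')f(R_s)]\big|\le3T\epsilon_K.\tag{5}$$
Indeed, the event $y\ne y'$ contributes at most $T\epsilon_K$. On its complement the integrands differ by at most $|\bar R-R_s|$, and Lemma 5.1 bounds the contribution of each stage by $2\epsilon_K$.

**From $pK$ to $p$.** Kernels contract TV distance, so $\mathrm{TV}(p_tK_tL_t(\cdot\mid x),p_t(\cdot\mid x))\le\Delta_t(x)$. Lemma 5.2 therefore applies to $x_t\to z_{1:t}\to y_{1:t}$ with $\delta=\epsilon$.

We check the density hypothesis of its second part. Under (F), take $\nu$ uniform, so that $g_z\le n$. Under (D), take $\nu=Q_0$ and write $p_t(dz\mid x)=\ell(z\mid x)\mu(dz)$, where $\ell\le1$ and $\mu$ has mass at most $\Gamma$. Let $m$ be the $\mu$-density of $z_t$ given $z_{1:t-1}$. Bayes' rule bounds the posterior density by $D/m(z_t)$, whose expectation is at most $D\Gamma=n\epsilon$.

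We obtain $\mathbb E(r_t-\bar r_t)^2\le\epsilon$ and $\mathbb E\,\mathrm{TV}(b_t,\bar b_t)^2\le\kappa\epsilon$. Theorem 5.3 and the Cauchy–Schwarz inequality give
$$\mathbb E\big[W(y)(f(R)-f(\bar R))\big]\ge-T\epsilon\sqrt\kappa.\tag{6}$$

**Conclusion.** With $W=1$, (5) and (6) yield $\mathbb Ef(R_s)-\mathbb Ef(R)\le3T\epsilon_K+T\epsilon\sqrt\kappa$. Exchanging $(p,K)$ with $(q,L)$ yields
$$\mathbb Ef(R)-\mathbb Ef(R_s)\le3T\epsilon_L+T\epsilon\sqrt\kappa.\tag{7}$$
Now apply (2). ∎

### B.2 Proof of Theorem 6.2

For an action sequence $\mathbf a$, let $W_{\mathbf a}(y_{1:T})$ indicate that $\pi$ produces $\mathbf a$. Let $\mathbb E^{\mathbf a}$ denote expectation under the open-loop plan $\mathbf a$. On $\{W_{\mathbf a}=1\}$, the policy and the plan use the same kernels and the same filters. Hence, in each model and for each bounded path functional $G$,
$$\mathbb E^\pi G=\sum_{\mathbf a}\mathbb E^{\mathbf a}[W_{\mathbf a}G],\tag{8}$$
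with at most $N$ nonzero terms. By (4), Appendix B.1 applies to every plan.

**Part 1.** Fix $\mathbf a$ and let $G=f(R)-f(\bar R)$. By (5) and (7), $\mathbb E^{\mathbf a}G\le(3+\sqrt\kappa)T\epsilon$. We now pass to the complementary weight, in analogy with the calculus of differences of convex functions (Hartman, 1959). Applying (6) to both $W_{\mathbf a}$ and $1-W_{\mathbf a}$ gives
$$-T\epsilon\sqrt\kappa\le\mathbb E^{\mathbf a}[W_{\mathbf a}G]=\mathbb E^{\mathbf a}G-\mathbb E^{\mathbf a}[(1-W_{\mathbf a})G]\le(3+2\sqrt\kappa)T\epsilon.$$
Adding (5) and summing with (8), we get $|\mathbb E^\pi f(R)-\mathbb E^\pi f(R_s)|\le(6+2\sqrt\kappa)TN\epsilon$. Apply (2).

**A common step for Parts 2 and 3.** Run $\pi$ with the sensors $pK$ and $q$. Couple the observations maximally and keep the states equal until the observations first differ. The runs differ with probability at most $\epsilon$. Lemma 5.1 gives $\mathbb E|\bar R-R_s|\le3T\epsilon$, and so
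$$|\mathrm{CVaR}_\alpha(\bar R)-V_{M_s}^\pi|\le3Tu.\tag{9}$$

**Part 2.** By (8) and the first part of Lemma 5.2, $\mathbb E^\pi(r_t-\bar r_t)^2\le N\epsilon$. Thus $\|R-\bar R\|_2\le T\sqrt{N\epsilon}$. By (3) and (9), the error is at most $T(\sqrt{Nu}+3u)$. This proves the claim for $u\le1$, and the trivial bound $T$ covers $u>1$.

**Part 3.** Put $\gamma=\alpha/T$, $\ell=\ln(2+2n/\gamma)$ and $\delta_s=\sup_x\Delta_s(x)$. Fix $t$ and a variable $\phi$ as in (1). For $0\le s\le t$, let
$$\mathcal H_s=\sigma(y_{1:t},z_{1:s}),\qquad\xi=c_t(x_t,a_t),\qquad\rho_s=\mathbb E[\xi\mid\mathcal H_s].$$
Then $\rho_0=\bar r_t$ and $\rho_t=r_t$. The martingale differences $\chi_s=\mathbb E[\phi\mid\mathcal H_s]-\mathbb E[\phi\mid\mathcal H_{s-1}]$ satisfy $|\chi_s|\le1$ and $\sum_s\mathbb E\chi_s^2\le\mathbb E\phi^2\le\alpha$. By orthogonality,
$$\mathbb E[\phi(r_t-\bar r_t)]=\sum_{s=1}^t\mathbb E[\chi_s(\xi-\rho_{s-1})].\tag{10}$$

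Fix $s$. Let $U=(z_{1:s-1},y_{1:s})$, and let $\beta$ be the law of $x_s$ given $U$. The law of $x_s$ given $(U,z_s)$ is $b_s$. Write $\chi_s=\chi(U,z_s,y_{s+1:t})$ with $|\chi|\le1$. Treating $z$ as a fixed parameter, define
$$v_z(x)=\mathbb E\big[\chi(U,z,y_{s+1:t})\,(\xi-\rho_{s-1})\mid U,\ x_s=x\big],$$
so that $|v_z|\le1$.

The policy reads only $y$, so $(y_{s+1:t},x_t)$ is independent of $z_s$ given $(U,x_s)$. Using this, and Jensen's inequality for the second claim,
$$\mathbb E[\chi_s(\xi-\rho_{s-1})]=\mathbb E\,b_s(v_{z_s}),\qquad\mathbb E\,b_s(v_{z_s}^2)\le\mathbb E\chi_s^2.$$
Moreover, $\rho_{s-1}$ is the conditional mean of $\xi$ given $(U,y_{s+1:t})$. Hence, almost surely, $\beta(v_z)=0$ for all $z$. The $s$-th term of (10) therefore has absolute value at most $\mathbb E\sum_x|v_{z_s}(x)|\,|b_s(x)-\beta(x)|$.

We may assume $|X|=n$. Let $H_x=\big|\sqrt{b_s(x)+\gamma/n}-\sqrt{\beta(x)+\gamma/n}\big|$, so that
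$$|b_s(x)-\beta(x)|\le2H_x\sqrt{b_s(x)+\gamma/n}+H_x^2.$$
Apply Lemma 5.2 to $x_s\to z_s\to y_s$, conditionally on $(z_{1:s-1},y_{1:s-1})$ and with $\nu$ uniform. It gives $\mathbb E\sum_xH_x^2\le\delta_s\ell$. By Cauchy–Schwarz, the $s$-th term is at most
$$2\sqrt{\delta_s\ell}\,\sqrt{\mathbb E\chi_s^2+\gamma}+\delta_s\ell.$$
A second application of Cauchy–Schwarz, over $s$, bounds (10) in absolute value by $2\sqrt{2\alpha\epsilon\ell}+\epsilon\ell$.

Summing over $t$ and using (3) and (9), the error is at most $T(2\sqrt{2u\ell}+u\ell+3u)$. Since $\ell\ge\ln4$, this is at most $6T\sqrt{u\ell}$ when $u\ell\le1$. The trivial bound covers $u\ell>1$. ∎

### B.3 Proof of Corollary 6.3

Realize the kernels $K_t$ with independent random seeds. The deployed policy is then a mixture of deterministic policies of $M$, all using the same Bayes filter. For each $w$, the objective in (1) is an average of numbers that are at least $V_M^*$. Hence $V_M^*\le V_M^\pi$. Apply Theorem 6.2, take the infimum over $\pi$, and then exchange the models. ∎

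## Appendix C: Tightness Proofs

### C.1 Proof of Theorem 7.1

The upper bound follows from Theorem 6.2, the trivial bound $T$, and the inequality $\ln(2+2s)\le\frac53\ln s$ for $s\ge4$.

For the lower bound, fix integers $d,k,m\ge1$, and put
$$v=m\sqrt k,\qquad h=\frac1{4v},\qquad\Lambda=kdm^2=dv^2,\qquad\lambda=\min\{\alpha,\epsilon\Lambda\},\qquad\tau=\lfloor T/2\rfloor.$$

**The state.** Take independent uniform signs $\zeta_e$ (the keys) and $\eta_{e,i,s}$, for epochs $e\le k$, coordinates $i\le d$ and steps $s\le m^2$. Let $S_{e,i,s}$ be the walk that starts at $0$, has increments $\eta_{e,i,1},\eta_{e,i,2},\dots$, and stops on reaching $\pm m$. Set $B_{0,i}=0$ and
$$I_{e,i}=1\{|B_{e-1,i}|\le\tfrac12\},\qquad B_{e,i}=B_{e-1,i}+h\,I_{e,i}\,\zeta_e\,S_{e,i,m^2}.$$
Each $B_{\cdot,i}$ is a martingale with increments of size at most $hm\le\frac14$. Hence $|B_{e,i}|\le\frac34$ and $\mathbb EB_{e,i}^2\le kh^2m^2=\frac1{16}$.

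Given all the signs, draw independent $\theta_i\in\{\pm1\}$ with means $B_{k,i}$. The state is $x=(\theta,\zeta)$ and never changes. There are $2^{d+k}$ states.

**The sensors.** Order the triples $(e,i,s)$ lexicographically and number them $1,\dots,\Lambda$. Let $\Pi_j$ consist of the first $j$ signs $\eta$, together with the keys of the epochs completed by position $j$. Define the messages
$$C_j=(j,\Pi_{j-1}),\qquad F_j=(j,\Pi_{j-1},\eta_j).$$
At time 1, independently of everything else, the observation is blank with probability $1-\lambda$. Otherwise an independent uniform $J\in\{1,\dots,\Lambda\}$ is drawn, and $M$ observes $F_J$ while $M_s$ observes $C_J$. The models $p_1,q_1$ are the conditional laws of these observations given $x$. At time $\tau+1$ both models reveal $\zeta$. All other observations are blank.

**The discrepancy.** Let $K_1$ delete $\eta_J$, so that $p_1K_1=q_1$. For $j\ge2$, the message $F_{j-1}$ is a function of $C_j$. Let $L_1$ apply this function, and let it send $C_1$ to the blank. Both kernels preserve the blank.

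For each $x$, the law $q_1L_1$ differs from $p_1$ only in that the mass $\lambda/\Lambda$ of $F_\Lambda$ is moved to the blank. With identity kernels at the other times, the discrepancy is at most $\lambda/\Lambda\le\epsilon$.

**The policy and costs.** Actions are pairs $(i,j)$ of integers with $1\le i\le d$ and $|j|<m$. One action is chosen at time 1 and repeated, so the width is at most $d(2m-1)$. On a blank, choose $(1,0)$. If $J$ corresponds to $(e,i,s)$, choose $(i,S_{e,i,s-1})$ when $|S_{e,i,s-1}|<m$, and $(i,0)$ otherwise. This rule reads only $C_J$. The costs are
$$c_t(x,(i,j))=\begin{cases}\frac12-\frac14\theta_i,&t\le\tau,\\[2pt]\frac12+\frac14(\theta_i-hj),&\tau<t\le2\tau,\\[2pt]0,&t>2\tau.\end{cases}$$

**The returns.** On a blank, $\mathbb E[\theta_1\mid\zeta]=0$, so $R=R_s=\tau$.

Otherwise let $J$ correspond to $(e,i,s)$. Neither message contains $\zeta_e$, and all unseen signs are independent and centered. Therefore
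$$\mathbb E[\theta_i\mid C_J]=\mathbb E[\theta_i\mid F_J]=B_{e-1,i},$$
$$\mathbb E[\theta_i\mid C_J,\zeta]=B_{e-1,i}+hI_{e,i}\zeta_eS_{e,i,s-1},\qquad\mathbb E[\theta_i\mid F_J,\zeta]=B_{e-1,i}+hI_{e,i}\zeta_eS_{e,i,s}.$$
With action $(i,j)$, this gives
$$R_s=\tau+\frac{\tau h}4\big(I_{e,i}\zeta_eS_{e,i,s-1}-j\big),\qquad R=\tau+\frac{\tau h}4\big(I_{e,i}\zeta_eS_{e,i,s}-j\big).$$

**The gap.** Both returns equal $\tau$ with probability at least $1-\lambda$, and $\lambda\le\alpha\le\frac12$. Thus $w=\tau$ attains the minimum in (1) for both, and
$$V_M^\pi-V_{M_s}^\pi=\frac1\alpha\,\mathbb E\big[(R-\tau)^+-(R_s-\tau)^+\big].$$
Since $\mathbb E[R\mid C_J,\zeta]=R_s$, Jensen's inequality shows that the integrand has nonnegative conditional mean given $(C_J,\zeta)$.

Consider the event that the observation is not blank, $I_{e,i}=1$, $\zeta_e=1$ and $|S_{e,i,s-1}|<m$. On this event $R_s=\tau$ and $R=\tau\pm\tau h/4$ with equal probabilities, so the conditional mean is $\tau h/8$.

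Given $J$, the last three conditions are independent. Chebyshev's inequality gives $P(I_{e,i}=1)\ge\frac34$ and $P(|S_{e,i,s-1}|=m)\le(s-1)/m^2$. The average of the latter bound over $s$ is below $\frac12$. The event therefore has probability at least $3\lambda/16$. Since $3\tau\ge T$,
$$V_M^\pi-V_{M_s}^\pi\ge\frac{3\lambda\tau h}{128\alpha}\ge\frac T{512}\min\Big\{\frac1v,\ udv\Big\}.\tag{11}$$

**The parameters.** Let $k_0=\lfloor\frac12\log_2n\rfloor\ge\frac13\ln n$. Take $d=\min\{N,k_0\}$ and $m_0=\lfloor(N/d+1)/2\rfloor\ge N/(3d)$. Any $k\le k_0$ and $m\le m_0$ respect the limits on states and width. The available values of $v$ include
$$1,\sqrt2,\dots,\sqrt{k_0},\,2\sqrt{k_0},\dots,m_0\sqrt{k_0},$$
and consecutive ratios in this list are at most $2$. Put $v_*=(ud)^{-1/2}$.

- If $v_*\le1$, take $v=1$. The minimum in (11) equals $1$.
- If $1<v_*<m_0\sqrt{k_0}$, take $v\in[v_*,2v_*]$. The minimum is at least $\frac12\sqrt{ud}$.
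- If $v_*\ge m_0\sqrt{k_0}$, take $v=m_0\sqrt{k_0}$. The minimum equals $udv\ge\frac13Nu\sqrt{k_0}$.

In each case the minimum is at least $\omega(\ln n)/(3\sqrt3)$, and $512\cdot3\sqrt3<3000$. ∎

### C.2 Proof of Theorem 7.2

Run $d$ independent simple random walks one after another, each for $m^2$ steps and each stopped at $\pm m$. Let $x_1=\theta\in\{\pm1\}^d$, where the $\theta_i$ are conditionally independent with means equal to the final positions divided by $m$.

Let $J$ be independent and uniform on the odd numbers between $1$ and $dm^2-1$. At time 1, $M_s$ observes the first $J$ driving signs and $M$ observes the first $J+1$. Let both kernels delete the last sign. Then $p_1K_1=q_1$, and $q_1L_1$ differs from $p_1$ only at lengths $0$ and $dm^2$. The discrepancy is $2/(dm^2)$.

The first cost is zero. Actions are pairs $(i,j)$ with $j$ odd and $|j|<m$. The next state consists of a fresh uniform sign $\varsigma$ and a bit with conditional mean $\frac12+\frac\varsigma4(\theta_i-j/m)$. At time 2, both models reveal $\varsigma$, and the cost is the bit.

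Let $S_i$ be the position of walk $i$ at the end of the observed message. The return is $\frac12+\varsigma(S_i-j)/(4m)$. It is symmetric about $\frac12$, so its $\mathrm{CVaR}_{1/2}$ equals $\frac12+\mathbb E|S_i-j|/(4m)$.

In $M$, every $S_i$ is even, so $V_M^*\ge\frac12+\frac1{4m}$. In $M_s$, the walk in progress has received an odd number of signs, with mean $m^2/2$. By Chebyshev's inequality it has stopped with probability at most $\frac12$. If it has not stopped, its position is odd and the agent chooses $j=S_i$. Otherwise the agent attains $|S_i-j|=1$. Hence $V_{M_s}^*\le\frac12+\frac1{8m}$. ∎

## Appendix D: Proof of Corollary 8.1

Let $K_t$ be the rounding map. Let $L_t$ add independent noise with density $h^{-1}(1-|z|/h)^+$ to each coordinate. Each $p_t(\cdot\mid x)$ is a mixture of translates of $\mathcal N(0,\sigma^2I)$. TV distance is convex and is subadditive over products, so it suffices to consider a one-dimensional Gaussian density $p$ with variance $\sigma^2$.

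Let $\bar p$ be the convolution of $p$ with the uniform law on $[-h/2,h/2]$. Rounding and then adding the noise produces the piecewise linear interpolant $\tilde p$ of $\bar p$ on $h\mathbb Z$. Taylor's formula and the integral remainder for linear interpolation give
$$\|p-\bar p\|_1\le\frac{h^2}{24}\|p''\|_1,\qquad\|\bar p-\tilde p\|_1\le\frac{h^2}8\|\bar p''\|_1\le\frac{h^2}8\|p''\|_1.$$
Since $\|p''\|_1=4/(\sigma^2\sqrt{2\pi e})<\sigma^{-2}$, we get $\mathrm{TV}(p,\tilde p)\le h^2/(12\sigma^2)$. Thus Theorem 6.1 applies with $\epsilon=Trh^2/(12\sigma^2)$.

By Massart (1990), with probability at least $1-\delta$ the empirical distribution function of $R_s$ is uniformly within $\sqrt{\ln(2/\delta)/(2N_b)}$ of the true one. Since $\mathbb Ef_w(R_s)=\int_w^TP(R_s>l)\,dl$, inequality (2) gives the sampling term. ∎
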